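# The price of merging two maxisets when estimating integrated quadratic functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of $\int f^2$ in the white noise model, and ask whether two procedures can always be replaced by a third one whose maxiset contains both of theirs. The answer is no, even if only vector spaces inside the maxisets have to be kept, and we compute the worst loss. If the quadratic rate $\epsilon^{2r}$, $0<r\le1$, is attainable on each of two function spaces, then $\epsilon^{4r/(4-r)}$ is attainable on their sum. We build Banach spaces for which nothing better is attainable on the union of the unit balls, up to a logarithmic factor when $r=1$. Thus two root-$n$ problems can combine into a cube-root-$n$ problem. A polynomial loss persists when one of the spaces is the Besov maxiset of the classical quadratic procedure. The same construction gives the largest possible gap, on a Banach space, between detecting $f$ and estimating $\int f^2$.

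*Key words and phrases:* Aggregation, Besov spaces, integrated functional, maxiset theory, metric entropy, signal detection.

## 1. Introduction.

We study the estimation of $\theta(f)=\int f^2$ from the observation

$$Y_\epsilon(t)=\int_0^t f(u)\,du+\epsilon B(t),\qquad t\in[0,1],\tag{1.1}$$

where $B$ is a Brownian motion and $0<\epsilon<1$.

Rivoirard and Tribouley (2008) compare procedures for this problem through their maxisets, the sets of signals on which a prescribed rate is reached. They show that this order is not total: local and global thresholding may have maxisets neither of which contains the other. At polynomial rates this does no harm, because their Property 2 puts both maxisets inside that of a third procedure. It is natural to ask whether such a third procedure always exists.

Known results suggest that it does. Cai and Low (2005, Section 4) give a single estimator for all the Besov balls that share a given minimax rate. When the rates differ, treating the balls together costs only a logarithm (Efromovich and Low (1996), Cai and Low (2006)). When $f$ itself is estimated in $\mathbb L_2$, two procedures can be merged by aggregation (Nemirovski (2000)). For linear functionals, finite unions of convex sets were treated by Cai and Low (2004). We know of no such study for $\int f^2$, whose theory, from Donoho and Nussbaum (1990) on, mostly concerns sets invariant under sign changes of the coefficients.

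We address the following questions.

- If a rate is attained on each of two function spaces, can one procedure attain it on both?
- If not, how much is lost in the worst case?
- Can the classical quadratic procedure, at least, be merged with any other?
- On a single space, does the detection rate determine the estimation rate?

The first, third and fourth questions have negative answers. The second is answered by the map

$$r\longmapsto r^*=\frac{2r}{4-r}.$$

Two spaces with rate $\epsilon^{2r}$ can always be handled together at rate $\epsilon^{2r^*}$ (Theorem 1). Our main result is that this exponent cannot be improved (Theorem 2). With $n=\epsilon^{-2}$, an error $n^{-1/2}$ on each space may become $n^{-1/3}$, up to a logarithm, on the two together. The procedures in our examples differ from the quadratic one only by the weight given to a single resolution level.

The construction starts from the usual least favourable prior, which gives independent random signs to the coefficients (see Ingster and Suslina (2003)). We keep only a random sample of its support. The sample is large enough to produce almost the same law of the data, by the soft covering principle of Wyner (1975) and Han and Verdú (1993). It is also small enough that, on its convex hull, the energies of the different levels stay nearly proportional, as in Johnson and Lindenstrauss (1984). The energy of an invisible level can then be read from a visible one, provided that the ratio is known. Two spaces with different ratios cannot be told apart.

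The upper bound goes from tests to entropy, and then to an estimator. A passage from testing to estimation of this kind was obtained by Jia and Polyanskiy (2025) for orthosymmetric convex sets. We prove the version that we need. The last step is a penalized maximization in the spirit of Laurent and Massart (2000).

Section 2 states the problem. Sections 3 and 4 introduce the spaces and the procedures. The results on merging are in Section 5, and those on testing in Section 6. Sections 7 and 8 contain the proofs.

## 2. Model and problem.

Fix an orthonormal wavelet basis of $\mathbb L_2=\mathbb L_2([0,1])$ with one function at level $-1$ and $2^j$ functions at level $j\ge0$. Then (1.1) becomes

$$y_{jk}=\beta_{jk}+\epsilon z_{jk},$$

with independent standard Gaussian $z_{jk}$. We write $\|\cdot\|$ for the norm of $\mathbb L_2$, $|\cdot|_p$ for the $\ell_p$ norm of a vector, and $|\cdot|=|\cdot|_2$. The law of the data is $\mathbb P_f$, and $Y(g)=\int g\,dY_\epsilon=\langle f,g\rangle+\epsilon Z(g)$.

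Let $\beta_j=(\beta_{jk})_k$, $S_j=|\beta_j|^2$ and $\hat S_j=\sum_k(y_{jk}^2-\epsilon^2)$. The $\hat S_j$ are independent, with

$$\mathbb E\hat S_j=S_j,\qquad \operatorname{var}(\hat S_j)=2\max(2^j,1)\,\epsilon^4+4\epsilon^2S_j.\tag{2.1}$$

A *function space* is a vector space $\mathcal X\subset\mathbb L_2$ with a norm or quasi-norm whose balls $\mathcal X(R)$ are bounded in $\mathbb L_2$. The sum $\mathcal X+\mathcal Y$ carries the quasi-norm $\inf\{\|g\|_{\mathcal X}+\|g'\|_{\mathcal Y}:f=g+g'\}$. We use the definition of maxisets, and the convention on radii, of Rivoirard and Tribouley (2008).

**Definition 1.** *For a procedure $\hat\theta$ and a rate $\rho_\epsilon$, let*

$$MS(\hat\theta,\rho_\epsilon)(R)=\Big\{f\in\mathbb L_2:\ \sup_\epsilon\rho_\epsilon^{-1}\,\mathbb E_f(\hat\theta-\theta(f))^2\le R^2\Big\}.$$

*We write $\mathcal X\subset MS(\hat\theta,\rho_\epsilon)$ if every ball of $\mathcal X$ lies in $MS(\hat\theta,\rho_\epsilon)(R)$ for some $R$. The space $\mathcal X$ is **$r$-estimable** if $\mathcal X\subset MS(\hat\theta,\epsilon^{2r})$ for some $\hat\theta$.*

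Without the vector space structure, our question would have a trivial answer: the maxisets of two constant procedures are two spheres, which cannot be uniformly distinguished.

**Definition 2.** *A set $K\subset\mathbb L_2$ is **$r$-detectable** if there are a constant $D$ and tests $\phi_\epsilon$ such that $\mathbb P_0(\phi_\epsilon=1)\le1/8$, and $\mathbb P_f(\phi_\epsilon=0)\le1/8$ whenever $f\in K$ and $\theta(f)\ge D\epsilon^r$. A function space is $r$-detectable if its unit ball is.*

By rescaling the data, all its balls are then $r$-detectable. By Chebyshev's inequality, an $r$-estimable space is $r$-detectable.

Throughout, for $0<r<2$, we set

$$s=\frac{r}{4(2-r)},\qquad r^*=\frac{2r}{4-r}=\frac{4s}{1+2s}.$$

## 3. Function spaces.

### 3.1. Definitions.

The Besov ball $\mathcal B^s_{p,\infty}(R)$ consists of the $f$ with $\sup_j2^{j(s+1/2-1/p)}|\beta_j|_p\le R$.

Our spaces depend on $r$ and on an auxiliary exponent $q$. For estimation we take $q=1/2$ and $0<r\le1$. For testing we take $q=1$ and $0<r<4/3$. In both cases $2s\le q$, so that

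$$\kappa=\frac q{4s}-\frac12\ge0,$$

with equality only for $q=1/2$, $r=1$.

Let $\mathcal L=\{3^k:k\ge k_0\}$, where $k_0\ge2$. For $\ell\in\mathcal L$, the levels $\ell\le j\le2\ell$ form *block $\ell$*. The blocks are disjoint. Choose $\eta_\ell>0$ such that

$$\eta_\ell\sum_{i=0}^{\ell-1}2^{-\kappa i}\le1.\tag{3.1}$$

The *standard choice* is $\eta_\ell=1-2^{-\kappa}$ if $\kappa>0$, and $\eta_\ell=1/\ell$ if $\kappa=0$. Define

$$h_\ell=\eta_\ell^{4s}\,2^{-2s\ell},\qquad u_j=h_\ell\,2^{-q(j-\ell)}\quad(\ell\le j\le2\ell),$$

$$e_j=\eta_\ell h_\ell\,2^{-\kappa(j-\ell)}\,1_{\{u_j>2^{-4s\ell}\}}\quad(\ell\le j<2\ell).$$

Here $e_j$ will be the energy available at level $j$, $h_\ell$ the energy available at level $2\ell$, and $u_j$ the accuracy with which level $j$ predicts the finer levels. It follows from the definitions that

$$\sum_{j=\ell}^{2\ell-1}e_j\le h_\ell\le2^{-2s\ell},\qquad u_{2\ell}\le2^{-4s\ell},\qquad 2^{j/2}\,\frac{h_\ell}{e_j}=u_j^{-1/(4s)}\ \text{ if } e_j>0.\tag{3.2}$$

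Let $N_\ell=\lceil\exp(2^\ell)\rceil$. For each level $j$ of block $\ell$, let $A_j$ be a $2^j\times2N_\ell$ matrix with entries $\pm2^{-j/2}$, to be specified in Property 1. Its columns are unit vectors, so $|A_jx|\le|x|_1$.

**Definition 3.** *Let $a,b\in[0,1]$. The space $\mathcal X_{a,b}$ consists of the functions whose coefficients vanish outside the blocks and satisfy*

$$\beta_j=\sqrt{e_j}\,A_jx_\ell\quad(\ell\le j<2\ell),\qquad \beta_{2\ell}=\sqrt{h_\ell}\,A_{2\ell}(ax_\ell',bx_\ell''),$$

*for some vectors $x_\ell=(x'_\ell,x''_\ell)\in\mathbb R^{N_\ell}\times\mathbb R^{N_\ell}$ with $\sup_\ell|x_\ell|_1<\infty$. The norm is the least possible value of this supremum. We write $\mathcal X_a=\mathcal X_{a,a}$.*

By (3.2), the map $(x_\ell)\mapsto f$ is bounded into $\mathbb L_2$. Hence $\mathcal X_{a,b}$ is the quotient of a Banach space by a closed subspace, and is a Banach space.

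For $1\le i\le2N_\ell$, the *atom* $f^a_{\ell,i}\in\mathcal X_a(1)$ is obtained by taking for $x_\ell$ the $i$th coordinate vector, and zero in the other blocks. At the noise level

$$\epsilon_\ell=2\,(2^{-\ell}h_\ell)^{1/2},\tag{3.3}$$

we consider the mixtures

$$\mathbb Q'_{\ell,a}=\frac1{N_\ell}\sum_{i\le N_\ell}\mathbb P_{f^a_{\ell,i}},\qquad \mathbb Q''_{\ell,b}=\frac1{N_\ell}\sum_{i>N_\ell}\mathbb P_{f^b_{\ell,i}}.$$

### 3.2. Properties of the spaces.

The first property expresses the two requirements on the size of the sample.

**Property 1.** *There is an absolute constant $C_0$ such that the matrices can be chosen to satisfy, for every $\ell\in\mathcal L$,*

$$\big|\,|A_jx|-|x|\,\big|\le C_0\,2^{(\ell-j)/2}|x|_1\qquad(x\in\mathbb R^{2N_\ell},\ \ell\le j\le2\ell),\tag{3.4}$$

$$d_{TV}(\mathbb Q'_{\ell,a},\mathbb Q''_{\ell,b})\le1/2\qquad(a,b\in[0,1]).\tag{3.5}$$

Such matrices are fixed from now on. The next property links $\mathcal X_0$ with Besov spaces.

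**Property 2.** *Let $q=1/2$. If $r\le3-\sqrt5$, make the standard choice. If $3-\sqrt5<r\le1$, take*

$$\eta_\ell=2^{-\nu\ell},\qquad \nu=\frac{16s^2+4s-1}{16s(1+2s)}>0,$$

*and $k_0$ large enough for (3.1) to hold. Then $\mathcal X_0(1)\subset\mathcal B^s_{2,\infty}(1)$, and the atoms $f^0_{\ell,i}$ belong to $\mathcal B^s_{p,\infty}(1)$ for all $p\in[2,\infty]$.*

The last property concerns arbitrary sets. Let $N(K,\delta)$ be the least number of closed $\mathbb L_2$ balls of radius $\delta$, centred in $K$, that cover $K$.

**Property 3.** *Let $0<r<2$ and let $K\subset\mathbb L_2$ be bounded. If $K-K$ is $r$-detectable, there is a constant $c$ such that*

$$\log N(K,\delta)\le c\,\delta^{-1/s}\qquad(\delta>0).\tag{3.6}$$

In particular, (3.6) holds for the balls of any $r$-detectable function space.

## 4. Procedures of estimation.

### 4.1. The reweighted quadratic procedures.

Define the real number $j_0$ by $2^{j_0}=\epsilon^{-2(2-r)}$, so that

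$$2^{-2sj_0}=\epsilon^22^{j_0/2}=\epsilon^r.$$

The classical quadratic procedure is $\hat\theta^Q=\sum_{j\le j_0}\hat S_j$. For $r\le1$, its maxiset at rate $\epsilon^{2r}$ is $\mathcal B^s_{2,\infty}$ (Rivoirard and Tribouley (2008, Theorem 1)).

Call block $\ell$ *active* if $2^{-4s\ell}<\epsilon^r\le h_\ell$. This implies $\ell\le j_0<2\ell$, so at most one block is active. In an active block, (3.2) gives a unique level $J\in[\ell,2\ell)$ with $u_{J+1}<\epsilon^r\le u_J$. Then $e_J>0$ and

$$u_J\le2\epsilon^r,\qquad 2^{J/2}\,\frac{h_\ell}{e_J}\le\epsilon^{r-2},\qquad J\le j_0.\tag{4.1}$$

The third inequality follows from the second, since $e_J\le h_\ell$. For $a\in[0,1]$, set

$$\hat\theta^a=\hat\theta^Q+w\hat S_J,\qquad w=\frac T{e_J},\qquad T=a^2h_\ell+\sum_{j_0<j<2\ell}e_j.$$

If no block is active, set $\hat\theta^a=\hat\theta^Q$. The added term uses level $J$ to predict the energy beyond the cut-off. The procedure does not involve the matrices $A_j$.

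### 4.2. The net procedure.

Suppose that $K$ satisfies (3.6). Let $\mathcal N$ be a smallest $\delta$-net of $K$, with $\delta^2=\epsilon^{r^*}$. With $M$ ranging over the positive integers, define

$$\hat\theta^K=\sup_{M\ge1}\ \max_{g\in M\mathcal N}\Big\{2Y(g)-\|g\|^2-2\epsilon^2\big(M+\log\#\mathcal N\big)\Big\}.$$

## 5. Main results.

### 5.1. The price of merging.

We first bound the loss for arbitrary spaces and arbitrary procedures.

**Theorem 1.** *Let $0<r\le1$. If $\mathcal X$ and $\mathcal Y$ are $r$-estimable function spaces, then $\mathcal X+\mathcal Y$ is $r^*$-estimable.*

The next theorem shows that all of this loss can occur, already on the union. For a set $K$, write

$$\mathcal R_\epsilon(K)=\inf_{\hat\theta}\sup_{f\in K}\mathbb E_f(\hat\theta-\theta(f))^2.$$

**Theorem 2.** *Let $0<r\le1$ and $q=1/2$, with the standard choice of $\eta_\ell$. Then*

$$\mathcal X_a\subset MS(\hat\theta^a,\epsilon^{2r})\qquad\text{for every }a\in[0,1].$$

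*However, for $a\ne b$,*

$$\limsup_{\epsilon\to0}\frac{\mathcal R_\epsilon\big(\mathcal X_a(1)\cup\mathcal X_b(1)\big)}{\rho_\epsilon}>0,\qquad\text{where}\quad \rho_\epsilon=\begin{cases}\epsilon^{2r^*}&\text{if }r<1,\\ (\epsilon/|\log\epsilon|)^{4/3}&\text{if }r=1.\end{cases}$$

So there is a continuum of procedures, no two of which have a common upper bound in the maxiset order. For every $r\in(0,1]$, the best exponent that can be guaranteed after merging is exactly $r^*$.

**Remark 1.** The lower bound holds along the sequence $(\epsilon_\ell)$. This suffices for maxisets, which are defined by a supremum over $\epsilon$. For $r<1$, the rates in Theorems 1 and 2 agree up to constants. For $r=1$, we do not know whether the logarithm can be removed.

### 5.2. Merging with the quadratic procedure.

One of the two spaces can be a classical one. Let

$$r^\sharp=\begin{cases}r^*&\text{if }0<r\le3-\sqrt5,\\[1mm] r-\dfrac{(2-r)^2}{6-r}&\text{if }3-\sqrt5<r\le1.\end{cases}$$

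In both cases $r^\sharp<r$.

**Theorem 3.** *For every $0<r\le1$, there is an $r$-estimable Banach space $\mathcal X$ such that, for all $p\in[2,\infty]$,*

$$\limsup_{\epsilon\to0}\ \epsilon^{-2r^\sharp}\,\mathcal R_\epsilon\big(\mathcal X(1)\cup\mathcal B^s_{p,\infty}(1)\big)>0.$$

For instance, some Banach space admits the parametric rate $\epsilon^2$, but no rate faster than $\epsilon^{8/5}$ is attainable on it together with $\mathcal B^{1/4}_{2,\infty}$. By Theorem 1, the exponent $r^\sharp$ is the worst possible when $r\le3-\sqrt5$. We do not claim this for larger $r$.

**Remark 2.** Suppose that $\hat\theta$ and $\hat\theta'$ do not overshoot, in the sense that $\mathbb E_f(\hat\theta-\theta)_+^2$ and $\mathbb E_f(\hat\theta'-\theta)_+^2$ are $O(\epsilon^{2r})$ uniformly on bounded subsets of $\mathbb L_2$. Their maximum then merges them on such sets, because

$$(\hat\theta\vee\hat\theta'-\theta)^2\le(\hat\theta-\theta)_+^2+(\hat\theta'-\theta)_+^2+(\hat\theta-\theta)^2\wedge(\hat\theta'-\theta)^2.$$

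By (2.1), $\hat\theta^Q$ does not overshoot. Hence every procedure that attains the rate on the space of Theorem 3 must overshoot elsewhere.

### 5.3. The roles of geometry and uniformity.

The loss disappears for two Hilbert spaces. It also disappears on a union if we give up uniformity over balls. On a sum, it remains for individual signals. Say that $\hat\theta$ *has exponent $r$ at $f$* if $f\in MS(\hat\theta,\epsilon^{2r})(R)$ for some $R$.

**Theorem 4.** *Let $0<r\le1$, and let $\mathcal X$ and $\mathcal Y$ be $r$-estimable.*

1. *If both are Hilbert spaces, then $\mathcal X+\mathcal Y$ is $r$-estimable.*
2. *Some procedure has exponent $r$ at every $f\in\mathcal X\cup\mathcal Y$.*
3. *If $\mathcal X=\mathcal X_a$ and $\mathcal Y=\mathcal X_b$ are as in Theorem 2, with $a\neq b$, and if $r'>r^*$, then no procedure has exponent $r'$ at every $f\in\mathcal X+\mathcal Y$.*

## 6. Connections with minimax testing.

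Non-parametric lower bounds for $\int f^2$ are usually obtained by testing $f=0$. On Besov balls they are sharp: when the rate is slower than the parametric one, the estimation error has the order of the squared detection radius (see Cai and Low (2005, Section 5)). The next result determines how far apart the two can be on a general space.

**Theorem 5.** *Let $0<r<2$. Every $r$-detectable function space is $\min(r^*,1)$-estimable. If $r<4/3$, there is an $r$-detectable Banach space $\mathcal X$ with*

$$\limsup_{\epsilon\to0}\ \epsilon^{-2r^*}\,\mathcal R_\epsilon(\mathcal X(1))>0.$$

There is no logarithmic gap here. In particular, a squared detection radius of order $\epsilon^r$ guarantees the parametric rate for $\int f^2$ on every Banach space if and only if $r\ge4/3$.

## 7. Proofs for the results on function spaces.

The letter $c$ stands for positive constants that do not depend on $\epsilon$, $\ell$ or $\delta$. We use the inequality $2d_{TV}\le\sqrt{\chi^2}$. We also use the identity

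$$1+\chi^2(\mathbb E\,\mathbb P_F,\mathbb P_0)=\mathbb E\exp\big(\langle F,F'\rangle/\epsilon^2\big),\tag{7.1}$$

where $F'$ is an independent copy of the random signal $F$.

### 7.1. Proof of Property 1.

Fix $\ell$, and write $L=2^\ell\ge512$, $N=N_\ell$, $h=h_\ell$ and $\epsilon=\epsilon_\ell$. Choose all the signs in $A_\ell,\dots,A_{2\ell}$ independently and uniformly.

*Preservation of norms.* We use the following case of the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin (2017). Let $G$ be a matrix of independent uniform signs with $m$ rows, let $U$ be a symmetric subset of the Euclidean unit ball, and let $\xi$ be a standard Gaussian vector. There is an absolute constant $C$ such that, for $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in U}\big|\,|Gx|-\sqrt m\,|x|\,\big|\le C\Big(\mathbb E\sup_{x\in U}\langle\xi,x\rangle+t\Big).$$

For the $\ell_1$ unit ball of $\mathbb R^{2N}$, the expectation is at most $\sqrt{2\log(4N)}\le2\sqrt L$. Take $t=\sqrt L$. Then (3.4) holds on the whole block, with $C_0=3C$, except with probability at most $2(\ell+1)e^{-L}$.

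*Approximation of the mixtures.* The atoms $f^1_{\ell,i}$ are independent copies of a signal $F$ whose coefficients have fixed moduli and independent uniform signs. By (3.2) and (3.3), $\|F\|^2/\epsilon^2\le2h/\epsilon^2=L/2$. Let $\bar{\mathbb Q}=\mathbb E\,\mathbb P_F$.

At each value of the data, $d\mathbb Q'_{\ell,1}/d\mathbb P_0$ is an average of $N$ independent variables with mean $d\bar{\mathbb Q}/d\mathbb P_0$. Since $\mathbb E_0(d\mathbb P_f/d\mathbb P_0)^2=\exp(\|f\|^2/\epsilon^2)$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,d_{TV}(\mathbb Q'_{\ell,1},\bar{\mathbb Q})\le\tfrac12\big(e^{L/2}/N\big)^{1/2}\le\tfrac12e^{-L/4}.$$

The same holds for $\mathbb Q''_{\ell,1}$. So both mixtures are within $1/8$ of $\bar{\mathbb Q}$, except with probability at most $8e^{-L/4}$. The exceptional probabilities add up to less than one, and we fix matrices outside the exceptional events.

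*Changing the last level.* Let $\mathcal K_a$ be the Markov kernel that replaces the data $y_{2\ell}$ at level $2\ell$ by $ay_{2\ell}+\epsilon\sqrt{1-a^2}\,\xi$, with $\xi$ an independent standard Gaussian vector. It sends $\mathbb Q'_{\ell,1}$ to $\mathbb Q'_{\ell,a}$ and $\mathbb Q''_{\ell,1}$ to $\mathbb Q''_{\ell,a}$. These two laws are therefore within $1/8$ of $\mathcal K_a\bar{\mathbb Q}$.

The product measures $\mathcal K_a\bar{\mathbb Q}$ and $\mathcal K_0\bar{\mathbb Q}$ differ only in the $L^2$ coordinates of level $2\ell$. There the means are $\pm a\sqrt h/L$ and $0$, respectively. By (7.1),

$$1+\chi^2(\mathcal K_a\bar{\mathbb Q},\mathcal K_0\bar{\mathbb Q})=\Big(\cosh\frac{a^2}{4L}\Big)^{L^2}\le e^{1/32},$$

so their total variation distance is less than $1/8$. Thus $\mathbb Q'_{\ell,a}$ and $\mathbb Q''_{\ell,b}$ are both within $1/4$ of $\mathcal K_0\bar{\mathbb Q}$, which proves (3.5). ∎

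### 7.2. Proof of Property 2.

On $\mathcal X_0(1)$ we have $\beta_{2\ell}=0$, and $S_j\le e_j$ for $\ell\le j<2\ell$. For an atom of block $\ell$, $|\beta_{jk}|=2^{-j/2}\sqrt{e_j}$ at these levels. Both claims thus follow from $e_j\le2^{-2js}$.

When $e_j>0$,

$$2^{2js}e_j=\eta_\ell^{1+4s}\,2^{(2s-\kappa)(j-\ell)},\qquad 2s-\kappa=\frac{16s^2+4s-1}{8s}.$$

The last quantity is nonpositive exactly when $r\le3-\sqrt5$, and this settles the first case.

In the second case, $u_j>2^{-4s\ell}$ gives $2^{j-\ell}<(\eta_\ell2^{\ell/2})^{8s}$. Hence

$$2^{2js}e_j\le\eta_\ell^{8s(1+2s)}\,2^{\ell(16s^2+4s-1)/2}=1.\qquad∎$$

### 7.3. Proof of Property 3.

Let $d$ be the diameter of $K$. We may assume that $\delta<d$, and that $D>d^2$ in Definition 2. Take $g\in K$ and points $g_1,\dots,g_M\in K$ within $2\delta$ of $g$, at mutual distances greater than $\delta$. We claim that

$$\log M\le c\,\delta^{-1/s}.\tag{7.2}$$

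Since $\delta<d$, it suffices to treat $M\ge64$. Let $\lambda=8\delta^2/\log M$ and

$$\Phi(v)=\sum_{i=1}^M\exp(-\|g_i-v\|^2/\lambda).$$

Projecting $v$ on the convex hull of the $g_i$ does not decrease $\Phi$. So $\Phi$ attains its maximum over $\mathbb L_2$ at some $g_*$, and $\Phi(g_*)\ge\Phi(g)\ge\sqrt M$. Let $I$ be a random index with

$$\mathbb P(I=i)=\frac{\exp(-\|g_i-g_*\|^2/\lambda)}{\Phi(g_*)}\le\frac18.$$

For $v\in\mathbb L_2$, the inequality $\Phi(g_*+\lambda v/2)\le\Phi(g_*)$ reads

$$\mathbb E\exp\langle g_I-g_*,v\rangle\le\exp(\lambda\|v\|^2/4).$$

Let $I'$ be an independent copy of $I$, and $F=g_I-g_{I'}\in K-K$. Then $\|F\|\le4\delta$ and $\mathbb E\exp\langle F,v\rangle\le\exp(\lambda\|v\|^2/2)$. By (7.1),

$$1+\chi^2(\mathbb E\,\mathbb P_F,\mathbb P_0)\le\exp\Big(\frac{64\,\delta^4}{\epsilon^4\log M}\Big).$$

Choose $\epsilon<1$ with $D\epsilon^r=\delta^2$. With probability at least $7/8$ we have $I\ne I'$, and then $\theta(F)>\delta^2$. The test $\phi_\epsilon$ thus rejects with probability at least $49/64$ under the mixture, and at most $1/8$ under $\mathbb P_0$. So $d_{TV}\ge1/2$ and $\chi^2\ge1$. It follows that

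$$\log M\le c\,\delta^4\epsilon^{-4}\le c\,\delta^{4-8/r},$$

which is (7.2).

Taking maximal separated families gives $\log N(K,\delta)\le\log N(K,2\delta)+c\,\delta^{-1/s}$. We iterate until the radius exceeds $d$, and sum the geometric series. ∎

## 8. Proofs for the results on the procedures.

### 8.1. Preliminary results.

The theorems rest on two upper bounds and one lower bound.

**Proposition 1.** *If $K$ satisfies (3.6), then for every positive integer $M$,*

$$\sup_{f\in MK}\mathbb E_f(\hat\theta^K-\theta(f))^2\le c_M\,(\epsilon^{2r^*}+\epsilon^2).$$

**Proposition 2.** *Let $(\eta_\ell)$ satisfy (3.1). If $q=1/2$, then $\mathcal X_a\subset MS(\hat\theta^a,\epsilon^{2r})$ for every $a\in[0,1]$. If $q=1$, then $\mathcal X_{1,0}$ is $r$-detectable.*

**Proposition 3.** *If $K$ contains the atoms $f^a_{\ell,i}$ for $i\le N_\ell$ and the atoms $f^b_{\ell,i}$ for $i>N_\ell$, then*

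$$\mathcal R_{\epsilon_\ell}(K)\ge\frac{(a^2-b^2)^2h_\ell^2}{16}.$$

### 8.2. Proofs of Theorems 1, 2, 3 and 5.

*Theorem 1.* By Property 3, both $\mathcal X(1)$ and $\mathcal Y(1)$ satisfy (3.6). So does $K=\mathcal X(1)+\mathcal Y(1)$, since

$$N(K,2\delta)\le N(\mathcal X(1),\delta)\,N(\mathcal Y(1),\delta).$$

Every ball of $\mathcal X+\mathcal Y$ lies in some $MK$, and $r^*<1$. Proposition 1 concludes.

*Theorem 2.* The inclusion is given by Proposition 2. Proposition 3 applies to $\mathcal X_a(1)\cup\mathcal X_b(1)$, so it remains to express $h_\ell$ in terms of $\epsilon_\ell$.

If $\kappa>0$, the standard choice gives $h_\ell\asymp2^{-2s\ell}$ and $\epsilon_\ell^2\asymp2^{-(1+2s)\ell}$. Hence

$$h_\ell\asymp\epsilon_\ell^{r^*}.\tag{8.1}$$

If $r=1$, then $h_\ell=2^{-\ell/2}/\ell$. So $h_\ell^3=\epsilon_\ell^2/(4\ell^2)$ and $\ell\asymp|\log\epsilon_\ell|$, which gives $h_\ell^2\asymp(\epsilon_\ell/|\log\epsilon_\ell|)^{4/3}$.

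*Theorem 3.* Take the parameters of Property 2 and $\mathcal X=\mathcal X_1$, which is $r$-estimable by Proposition 2. By Property 2, Proposition 3 applies to $\mathcal X(1)\cup\mathcal B^s_{p,\infty}(1)$ with $a=1$ and $b=0$. For $r\le3-\sqrt5$, we conclude by (8.1). Otherwise $h_\ell=2^{-\alpha\ell}$ and $\epsilon_\ell^2=4\cdot2^{-(1+\alpha)\ell}$, where

$$\alpha=2s+4s\nu=\frac{5r-2-r^2}{(2-r)(4-r)}.$$

Thus $h_\ell\asymp\epsilon_\ell^{2\alpha/(1+\alpha)}$, and

$$\frac{2\alpha}{1+\alpha}=\frac{2(5r-2-r^2)}{6-r}=r^\sharp.$$

*Theorem 5.* The first claim follows from Property 3 and Proposition 1. For the second, take $q=1$, the standard choice and $\mathcal X=\mathcal X_{1,0}$. This space is $r$-detectable by Proposition 2. Its unit ball satisfies the assumption of Proposition 3 with $a=1$ and $b=0$, and (8.1) holds because $\kappa>0$. ∎

### 8.3. Proof of Proposition 1.

For every $g$,

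$$2Y(g)-\|g\|^2=\theta(f)+2\epsilon Z(f)+\Delta(g),\qquad \Delta(g)=2\epsilon Z(g-f)-\|g-f\|^2.$$

So $\hat\theta^K-\theta(f)=2\epsilon Z(f)+\Delta^*$, where $\Delta^*$ is the penalized supremum of the $\Delta(g)$. Since $\mathbb E\exp(\Delta(g)/2\epsilon^2)=1$, a union bound gives

$$\mathbb P(\Delta^*>x)\le e^{-x/(2\epsilon^2)}\sum_{M\ge1}e^{-M}.$$

Hence $\mathbb E(\Delta^*)_+^2\le c\,\epsilon^4$.

If $f\in MK$, choose $g\in M\mathcal N$ with $\|g-f\|\le M\delta$. Then

$$\Delta^*\ge-2\epsilon|Z(g-f)|-M^2\delta^2-2\epsilon^2(M+c\,\delta^{-1/s}).$$

We have $\epsilon\le\delta$ and $\epsilon^2\delta^{-1/s}=\delta^2$, so $\mathbb E(\Delta^*)_-^2\le c_M\delta^4=c_M\epsilon^{2r^*}$. Finally, $\mathbb EZ(f)^2=\theta(f)$ is bounded on $MK$. ∎

### 8.4. Proof of Proposition 2.

Let $f$ belong to the ball of radius $R$ of the space considered, and represent it with $|x_\ell|_1\le R$ for all $\ell$. When no block is active, the terms involving $w$ or $J$ below are absent.

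*Blocks that are not active.* Block $\ell$ carries energy at most $2R^2h_\ell$. The blocks with $\ell>j_0$ therefore carry at most $cR^22^{-2sj_0}=cR^2\epsilon^r$ in total. At most one block has $\ell\le j_0<2\ell$, and if it is not active then $h_\ell<\epsilon^r$. Hence

$$\sum_{j>j_0,\ j\text{ outside the active block}}S_j\le cR^2\epsilon^r.\tag{8.2}$$

*Variance.* Since $T\le2h_\ell$, (4.1) gives

$$\epsilon^2w\le2\,\epsilon^r\,2^{-J/2}.\tag{8.3}$$

Together with (2.1) and $\epsilon^42^{j_0}=\epsilon^{2r}$, this yields

$$\operatorname{var}(\hat\theta^a)\le2\operatorname{var}(\hat\theta^Q)+2w^2\operatorname{var}(\hat S_J)\le c\,\epsilon^{2r}+8\epsilon^2\sum_{j\le j_0}S_j+8\epsilon^2w^2S_J.\tag{8.4}$$

From now on, $\ell$ denotes the active block and $x=x_\ell$. Note that $wS_J=T|A_Jx|^2$.

*The case $q=1/2$.* Let $f\in\mathcal X_a(R)$. Both $|A_jx|$ and $|x|$ are at most $R$, so (3.4) gives

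$$\big|\,|A_jx|^2-|A_Jx|^2\big|\le4C_0R^2\,2^{(\ell-J)/2}\qquad(J\le j\le2\ell).$$

The sum $\sum_{j_0<j\le2\ell}S_j$ is a combination of the $|A_jx|^2$, $j>j_0\ge J$, with nonnegative coefficients of total $T$. Therefore

$$\Big|wS_J-\sum_{j_0<j\le2\ell}S_j\Big|\le8C_0R^2h_\ell\,2^{(\ell-J)/2}=8C_0R^2u_J\le16C_0R^2\epsilon^r.$$

With (8.2), the bias of $\hat\theta^a$ is at most $cR^2\epsilon^r$ in absolute value.

The second term on the right of (8.4) is at most $cR^2\epsilon^2\le cR^2\epsilon^{2r}$. For the third, (8.3) gives

$$\epsilon^2w\cdot wS_J\le4R^2\epsilon^r\,h_\ell\,2^{-J/2}\le4R^2\epsilon^ru_J\le8R^2\epsilon^{2r}.$$

The risk is thus at most $c(1+R^4)\epsilon^{2r}$ on $\mathcal X_a(R)$.

*The case $q=1$.* Let $f\in\mathcal X_{1,0}(1)$ and

$$\Theta=\mathbb E_f\hat\theta^1=\sum_{j\le j_0}S_j+wS_J.$$

Let $\tilde x$ be either $x$ or $(x',0)$. For $J\le j\le2\ell$, two applications of (3.4) give

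$$|A_j\tilde x|\le|x|+C_02^{(\ell-J)/2}\le|A_Jx|+2C_02^{(\ell-J)/2}.$$

Consequently,

$$\sum_{j_0<j\le2\ell}S_j\le T\big(2|A_Jx|^2+8C_0^2\,2^{\ell-J}\big)\le2wS_J+16C_0^2u_J.$$

By (4.1) and (8.2)–(8.4), there is then a constant $c_1$ such that

$$\theta(f)\le2\Theta+c_1\epsilon^r,\qquad \operatorname{var}(\hat\theta^1)\le c_1\epsilon^{2r}+16\,\epsilon^r\Theta.$$

Reject $f=0$ when $\hat\theta^1>D'\epsilon^r$. Under $\mathbb P_0$ we have $\Theta=0$, and this happens with probability at most $c_1/D'^2$. If $\theta(f)\ge(4D'+c_1)\epsilon^r$, then $\Theta\ge2D'\epsilon^r$, and the probability of accepting is at most

$$\frac{4\operatorname{var}(\hat\theta^1)}{\Theta^2}\le\frac{c_1}{D'^2}+\frac{32}{D'}.$$

Both probabilities are at most $1/8$ when $D'$ is large. ∎

### 8.5. Proof of Proposition 3.

Let $V=\sum_{j=\ell}^{2\ell-1}e_j$. The functional equals $V+a^2h_\ell$ on the first family of atoms and $V+b^2h_\ell$ on the second. Given an estimator, let $E$ be the event that it is closer to the second value than to the first. Its maximal risk on $K$ is at least

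$$\frac{(a^2-b^2)^2h_\ell^2}{4}\cdot\frac{\mathbb Q'_{\ell,a}(E)+\mathbb Q''_{\ell,b}(E^c)}2.$$

By (3.5), the second factor is at least $1/4$. ∎

### 8.6. Proof of Theorem 4.

*Part 1.* By Property 3, the unit ball of each space is a compact ellipsoid satisfying (3.6). If $a_n>0$ is its $n$th largest semi-axis, a volume comparison shows that at least $2^n$ balls of radius $a_n/2$ are needed to cover it. Hence $a_n\le cn^{-s}$.

Take $n=\lceil2^{j_0}\rceil$, and let $(g_i)$ be an orthonormal basis of the span of the first $n$ axes of both ellipsoids. On $(\mathcal X+\mathcal Y)(R)$, the estimator $\sum_i(Y(g_i)^2-\epsilon^2)$ has absolute bias at most $cR^2n^{-2s}\le cR^2\epsilon^r$. Its variance is at most $4n\epsilon^4+4\epsilon^2\theta(f)\le c(1+R^2)\epsilon^{2r}$.

*Closedness of maxisets.* For the other two parts we use the fact that $MS(\hat\theta,\rho_\epsilon)(R)$ is closed in $\mathbb L_2$. Indeed, $f\mapsto\mathbb P_f$ is continuous in total variation. The risk with truncated loss is therefore continuous in $f$, and the risk itself is lower semicontinuous.

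*Part 2.* List as $K_1,K_2,\dots$ the $\mathbb L_2$ closures of the balls of $\mathcal X$ and $\mathcal Y$ with integer radii. They are compact by Property 3. By closedness, some procedure $\hat\theta^{(m)}$ has risk $O(\epsilon^{2r})$ on $K_m$.

Let $\Pi$ be the projection on the first $d=\lceil|\log\epsilon|\rceil$ basis functions. Let $\hat m$ be the first $m$ such that $\Pi y$ is within $\sqrt\epsilon$ of $\Pi K_m$, with $\hat m=1$ if there is none. Use $\hat\theta^{(\hat m)}$, truncated to $[0,1/\epsilon]$.

Fix $f\in\mathcal X\cup\mathcal Y$, and let $m_0$ be the first index with $f\in K_{m_0}$. For $m<m_0$, compactness gives

$$\operatorname{dist}(\Pi f,\Pi K_m)\longrightarrow\operatorname{dist}(f,K_m)>0.$$

So, for small $\epsilon$, we have $\hat m=m_0$ unless $|\Pi z|^2>1/\epsilon$. This event has probability at most $2^{d/2}e^{-1/(4\epsilon)}$, and the truncation makes its contribution negligible. The risk at $f$ is thus $O(\epsilon^{2r})$ as $\epsilon\to0$. By truncation, it is bounded when $\epsilon$ stays away from $0$.

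*Part 3.* We may assume that $r'\le1$. Suppose that $\hat\theta$ has exponent $r'$ at every point of the Banach space $\mathcal X+\mathcal Y$. By closedness and Baire's theorem, there are $f_0$, $\tau\in(0,1)$ and $R$ such that

$$f_0+(\mathcal X+\mathcal Y)(\tau)\subset MS(\hat\theta,\epsilon^{2r'})(R).$$

Add the known signal $f_0$ to the data, apply $\hat\theta$, and subtract $2Y(f_0)+\theta(f_0)$, computed from the original data. The error of the resulting estimator of $\theta(f)$ is

$$\hat\theta-\theta(f+f_0)-2\epsilon Z(f_0).$$

Its risk is therefore $O(\epsilon^{2r'})$ uniformly on $(\mathcal X+\mathcal Y)(\tau)$. Applying it to the data multiplied by $\tau$, and dividing the result by $\tau^2$, gives the same rate on the unit ball. This ball contains $\mathcal X_a(1)\cup\mathcal X_b(1)$, which contradicts Theorem 2. ∎

## References

Cai, T.T. and Low, M.G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

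Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

Cai, T.T. and Low, M.G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34**, 2298–2325.

Donoho, D.L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

Efromovich, S. and Low, M.G. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24**, 1106–1125.

Han, T.S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Johnson, W.B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26**, 189–206.

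Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **2169**, Springer, 277–299.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**, Springer, 85–277.

Rivoirard, V. and Tribouley, K. (2008). The maxiset point of view for estimating integrated quadratic functionals. *Statist. Sinica* **18**, 255–279.

Wyner, A.D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.
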